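# Doubly Logarithmic Conic Complexity of Robust CARA Optimization under Unimodal Ambiguity

Claude

*Autonomous unpublished manuscript*

We study how many exponential cones are needed to model a CARA certainty equivalent to accuracy $\varepsilon$. The robust CARA framework of Chen and Sim handles its two unimodal ambiguity sets by Gaussian quadrature. For both sets, we construct safe approximations with $O(\log\log(1/\varepsilon))$ cones that are accurate at all risk tolerance levels. We also prove that every approximation needs $\Omega((\log\log(1/\varepsilon))^{1/5})$ cones, even with arbitrary real coefficients and auxiliary variables. The optimal size is thus determined up to a power, and it is exponentially smaller than that of any quadrature rule. The upper bound holds for every fixed distribution with bounded support and a piecewise polynomial density. The lower bound holds for such a distribution when its data are rational and an explicit polynomial does not vanish.

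*Key words:* robust optimization, constant absolute risk aversion, exponential cone, extension complexity

## 1. Introduction

A decision maker with *constant absolute risk aversion* (CARA) ranks random payoffs by their exponential moments. When the uncertainty comes from independent factors, Chen and Sim (2023) build static, adaptive and multi-period robust models from one function per factor, namely its worst-case certainty equivalent $\phi(\kappa,\lambda)$ at risk tolerance $\kappa$ and exposure $\lambda$. These models become exponential conic programs once $\phi$ has an exponential conic description.

Their Table 1, which draws on Nemirovski and Shapiro (2007), lists eight ambiguity sets. Six have exact descriptions with a few cones. The other two impose unimodality, and their worst-case distributions are uniform. For these, Chen and Sim (2023, Appendix B) use Gaussian quadrature in place of the quadratic bound of Ben-Tal et al. (2009). The same difficulty is familiar to users of conic solvers, who have asked how to model $(e^x-1)/x$ (CVX Forum 2021). We ask how far the quadrature can be improved when any exponential conic formulation is allowed.

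The closest upper bounds are those of Fawzi et al. (2019). They combine quadrature with functional equations to approximate the logarithm and related means, on bounded ranges, with size $O(\sqrt{\log(1/\varepsilon)})$. They also observe that the arithmetic-geometric mean (AGM) has approximations of doubly logarithmic size. Ye and Xie (2021) obtain the square-root rate for second-order conic approximations of the exponential cone. Our construction starts from the AGM algorithm for logarithms (Brent 1976, Borwein and Borwein 1987). Passing from that algorithm to a certainty equivalent involves subtractions and divisions that do not preserve convexity. We handle them with slack factorizations (Yannakakis 1991, Gouveia et al. 2013), using decompositions modeled on those of Scheiderer (2021, 2025).

Known obstructions to conic representations, such as those of Scheiderer (2018) and Fawzi (2019), concern semialgebraic cones. We know of no earlier accuracy-dependent lower bound for formulations that may use the exponential cone itself. Our proof rests on the functional transcendence method of Ax (1971), made uniform by compactness as in Kirby (2009). We obtain a rate from a multiplicity estimate of Gabrielov (1995) and effective quantifier elimination.

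### Summary of contributions

(i) For every fixed distribution with bounded support and a piecewise polynomial density, we give safe approximations with $O(\log\log(1/\varepsilon))$ cones, uniformly over the risk tolerance. For the uniform distribution, every quadrature rule needs $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ nodes.

(ii) For rational data and under an explicit nonvanishing condition, we show that $\Omega((\log\log(1/\varepsilon))^{1/5})$ cones are necessary, even at one risk tolerance and on a bounded range of exposures. Hence no choice of coefficients makes a formulation of fixed size arbitrarily accurate.

(iii) Both bounds apply to the two unimodal ambiguity sets of Chen and Sim.

We do not close the gap between the exponents $1/5$ and $1$. Our results count cones in formulations with real coefficients, and we make no claim about solver performance.

**Notations.** We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the distribution or function under study, but not on $n$, $L$ or $\varepsilon$. For a function $g$ and points $x,y$, we put

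$$\delta=x-y,\qquad \Delta g=g(x)-g(y),\qquad D_g(x,y)=\Delta g-g'(y)\delta .$$

Let $E(s)=e^s-1-s$, $\gamma(t)=(e^t,1,t)$ and $\gamma^*(t)=(e^{-t},t-1,-1)$, so that $\gamma(s)^\top\gamma^*(t)=E(s-t)$. The exponential cone $\mathcal K$ is the closed conic hull of $\gamma(\mathbb R)$. Its dual cone $\mathcal K^*$ contains $\gamma^*(\mathbb R)$.

## 2. Certainty equivalents and their conic approximations

For a bounded random factor $\tilde z$, let

$$M(x)=\mathbb E[e^{x\tilde z}],\qquad f(x)=\log M(x),\qquad \phi(\kappa,\lambda)=-\kappa f(-\lambda/\kappa),$$

with $\phi(0,\lambda)=\operatorname{ess\,inf}\lambda\tilde z$. For an ambiguity set, $\phi$ is the infimum of these values over its distributions.

**Definition 1.** A set has *size* $n$ if it equals $\{\boldsymbol x:\exists\,\boldsymbol w\in\mathcal K^n,\ (\boldsymbol x,\boldsymbol w)\in\mathcal A\}$ for some affine subspace $\mathcal A$. A convex (concave) function has size $n$ if its epigraph (hypograph) does.

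Free auxiliary variables can be projected out of $\mathcal A$, so they cost nothing. A linear inequality costs one cone, and a three-dimensional second-order or power cone costs a constant number. Our lower bound therefore also covers models that mix these constraints.

**Assumption 1 (Piecewise polynomial distribution).** *The distribution is supported on $[z_0,z_J]$, where $z_0<\dots<z_J$. It has a polynomial density $p_j$ on each interval $(z_{j-1},z_j)$, and it may have atoms at the points $z_j$.*

**Example 1.** Consider distributions on $[-1,1]$ that are unimodal about $0$. If symmetry is also imposed, $\phi$ is the certainty equivalent of the uniform distribution on $[-1,1]$. Otherwise, $\phi(\kappa,\lambda)=\min\{\phi_0(\kappa,\lambda),\phi_0(\kappa,-\lambda)\}$, where $\phi_0$ belongs to the uniform distribution on $[0,1]$ (Chen and Sim 2023, Table 1).

### Limits of quadrature

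At $\kappa=0$, the Gaussian rule with $n$ nodes has error of order $|\lambda|/n^2$, because its extreme nodes lie at distance of order $n^{-2}$ from the endpoints. Other nodes cannot give a doubly logarithmic size, even at $\kappa=1$.

**Proposition 1.** *Let $\tilde z$ be uniform on $[0,1]$. If real nodes $s_\ell$ and positive weights $\omega_\ell$ satisfy $|\log\sum_{\ell\in[n]}\omega_\ell e^{s_\ell x}-f(x)|\le\varepsilon\le1$ on $[0,1]$, then $\varepsilon\ge(Cn)^{-2n}$.*

All proofs are in Appendix A.

## 3. Safe approximations of doubly logarithmic size

### Short circuits

A *circuit* starts from an input $u$ and applies a sequence of gates to earlier values. The gates are $c_0+c_1g_1+c_2g_2$, $g^2$, $1/g$ and $\sqrt g$. Products are obtained by polarization.

**Definition 2.** A circuit is *$C$-regular* if its coefficients lie in $[-C,C]$ and, on the complex disc $|u|\le1/C$, all its values have modulus at most $C$ and all arguments of reciprocals and square roots have real part at least $1/C$. A real analytic germ $h$ at $0$ is *fast* if, for some $C$ and every $L\ge C$, a $C$-regular circuit with at most $CL$ gates approximates $h$ within $2^{-2^L}$ on that disc.

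**Proposition 2.** *Polynomials and $\log(1+u)$ are fast. Fast germs are closed under sums, products, reciprocals when $h(0)\ne0$, compositions $h_1\circ h_2$ when $h_2(0)=0$, and the operation $Sh=(h-h(0))/u$.*

Closure under $S$ is what lets us evaluate $(e^x-1)/x$ across its removable singularity.

### From circuits to cones

**Proposition 3.** *Let $g$ be analytic at $0$ with $g''(0)>0$, and suppose that $g(u)$ or $g(\log(1+u))$ is fast. For every $L\ge C$, there is a continuous convex function $\hat g$ on $[-2^{-CL},2^{-CL}]$, of size $O(L)$, with $0\le\hat g(x)-g(x)\le2^{-2^L}x^2$.*

This interval is short, but it can be doubled at constant cost. For the uniform distribution on $[0,1]$, the relevant identity is $f(x)=f(x/2)+\log((1+e^{x/2})/2)$. After $O(L)$ doublings, an asymptotic formula takes over.

**Theorem 1.** *Under Assumption 1, for all small $\varepsilon>0$ there is a concave function $\psi$ of size $O(\log\log(1/\varepsilon))$ such that*

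$$\phi(\kappa,\lambda)-\varepsilon\min\{\kappa,\lambda^2/\kappa\}\le\psi(\kappa,\lambda)\le\phi(\kappa,\lambda)\qquad\forall\kappa>0,\ \lambda\in\mathbb R,$$

*and $\psi(0,\cdot)=\phi(0,\cdot)$. In particular, the error never exceeds $\varepsilon|\lambda|$.*

**Remark 1.** The representation is joint in $(\kappa,\lambda)$. It can therefore replace $\phi$ in models (9), (15), (24) and (31) of Chen and Sim (2023), including those in which risk tolerances are decision variables. Since $\psi\le\phi$, these models remain valid lower bounds.

## 4. A lower bound for all exponential conic formulations

**Assumption 2.** *The points $z_j$, the masses of the atoms and the coefficients of the $p_j$ are rational, and the polynomial*

$$\pi=\sum_{j\in[J]}(z_j-z_{j-1})\,p_j$$

*is not identically zero.*

The condition on $\pi$ holds for every histogram, where $\pi=1$. It also holds for every density with a single polynomial piece, such as a beta density with integer parameters. For a triangular or trapezoidal density it holds because every $p_j$ is positive at a mode.

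**Theorem 2.** *Under Assumptions 1 and 2, for every $a>0$ there are $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and a convex function $g$ of size $n$ satisfies $|g-f|\le\varepsilon$ on $[0,a]$, then*

$$n\ge c\,(\log\log(1/\varepsilon))^{1/5}.$$

We apply Theorem 1 to Example 1, and Theorem 2 to $g(x)=-\psi(1,-x)$.

**Corollary 1.** *For either unimodal ambiguity set, let $n(\varepsilon)$ be the least size of a concave function $\psi$ with $|\psi-\phi|\le\varepsilon|\lambda|$ for all $\kappa\ge0$ and $\lambda\in\mathbb R$. For small $\varepsilon$,*

$$c\,(\log\log(1/\varepsilon))^{1/5}\le n(\varepsilon)\le C\log\log(1/\varepsilon).$$

The rest of this section sets up the proof of Theorem 2.

### A pole at risk neutrality

An affine change of $\tilde z$ with rational coefficients preserves the assumptions and the size, and only rescales $a$. We may thus take the $z_j$ to be nonnegative integers. For a polynomial $p$, put $T_p(z,x)=\sum_{m\ge0}(-1)^mp^{(m)}(z)x^{-m-1}$. Integration by parts gives

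$$e^{zx}T_p(z,x)=T_p(0,x)+\int_0^zp(s)e^{sx}\,ds. \tag{1}$$

Set $p_0=p_{J+1}=0$. Then $M(x)=F(x,e^x)$, where

$$F(x,Y)=\sum_{j=0}^J\Big(\mathbb P[\tilde z=z_j]+T_{p_j-p_{j+1}}(z_j,x)\Big)Y^{z_j}=\frac{A(x,Y)}{x^k}$$

for some $A\in\mathbb Q[x,Y]$ and integer $k\ge1$. By (1), $e^xF_Y(x,e^x)$ differs from $T_\pi(0,x)$ by an entire function. Hence

$$|e^xF_Y(x,e^x)|\to\infty\quad\text{as }x\to0. \tag{2}$$

Near risk neutrality, $M$ is thus arbitrarily sensitive to the value of the exponential that it contains. We show that a small conic program cannot imitate this sensitivity.

### Normalizing one cone

The coefficients of a formulation can be arbitrarily large or small. The next result removes this freedom. Let $h_\sigma(u)=E(\sigma u)/\sigma^2$, with $h_0(u)=u^2/2$, and note that $h_\sigma'=u+\sigma h_\sigma$.

**Proposition 4.** *Let $X$ be finite and $0<\varepsilon\le1/C$. Suppose that $G(x,y)=a(x)b(y)E(t(x)-t(y))\le1$ on $X^2$, where $a,b\ge0$. Then there is $X'\subseteq X$ with $|X'|\ge c|X|/\log^2(1/\varepsilon)$ on which either $G\le\varepsilon$, or*

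$$G(x,y)=\alpha(x)^2\beta(y)^2D_{h_\sigma}(u(x),u(y)) \tag{3}$$

*with $\sigma\in[0,1]$, $0\le u\le1$ and $|\alpha|,|\beta|\le C$.*

### A semialgebraic relaxation

Given square matrices $U,V$ of order $3n+3$ and $\boldsymbol\sigma\in[0,1]^n$, consider the unknown

$$\boldsymbol p=\big(x,Y,r,Z,(\alpha_i,\beta_i,u_i,h_i)_{i\in[n]},\boldsymbol\xi,\boldsymbol\zeta\big)\in\mathbb R^d,\qquad d=10n+10.$$

Writing $v_i=u_i+\sigma_ih_i$, we impose the polynomial system

$$\begin{aligned}x^kZ&=A(x,Y),\\ U\boldsymbol\xi&=\big(1,\ x,\ r,\ (\alpha_i^2(1,u_i,h_i))_{i\in[n]}\big),\\ V\boldsymbol\zeta&=\big(*,\ *,\ 1,\ (-\beta_i^2(u_iv_i-h_i,-v_i,1))_{i\in[n]}\big),\end{aligned} \tag{4}$$

where $*$ marks an unconstrained entry. The transcendental relations are the scalar differential equations

$$dY/dx=Y,\qquad dZ/dr=Z,\qquad dh_i/du_i=u_i+\sigma_ih_i. \tag{5}$$

Fix sufficiently large integers $C_0$ and then $C_1$, depending only on the distribution, and put $N=2^{C_1n^2}$.

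**Definition 3.** The set $\mathcal S_n$ consists of the pairs $(\eta,\varepsilon)$, with $\eta>0$ and $\varepsilon\ge0$, for which there are $\boldsymbol\sigma\in[0,1]^n$ and $U,V,\boldsymbol p^0$ with entries in $[-C_0,C_0]$ satisfying the following conditions.

(a) All entries of $U^\top V$ lie in $[-\varepsilon,\varepsilon]$. Moreover, $u_i^0,h_i^0\ge0$, $\eta\le x^0\le2\eta$, and $|Y^0-\sum_{j=0}^{k+2}(x^0)^j/j!|\le(x^0)^{k+3}$.

(b) For each $\rho\in(0,1]$, system (4) has a solution $\boldsymbol p$ with

$$\|\boldsymbol p-\boldsymbol p^0\|_\infty\le\rho,\qquad |x-x^0|\ge\eta^2\big(\rho/(4C_0)\big)^{d+1}-\varepsilon .$$

Its coordinates $Y,Z,h_i$ lie within $\rho^N$ of the degree-$N$ Taylor polynomials of the solutions of (5) through $\boldsymbol p^0$, evaluated at $x,r,u_i$ respectively.

This definition involves only polynomials with rational coefficients. Theorem 2 follows from quantifier elimination and the next two results.

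**Proposition 5.** *Suppose that $g$ has size $n\ge1$ and $|g-f|\le\varepsilon\le1/C$ on $[0,a]$. If $\sqrt\varepsilon\le\eta\le(C\log(1/\varepsilon))^{-2n}$, then $(\eta,(C+n)\sqrt\varepsilon)\in\mathcal S_n$.*

**Proposition 6.** *For each $n\ge1$, we have $(\eta,0)\notin\mathcal S_n$ for all sufficiently small $\eta>0$.*

## Appendix A: Proofs of results

**Proof of Proposition 1.** Let $q(y)=\prod_\ell(y-e^{s_\ell/(2n)})$, and let $\|q\|_1$ be the sum of the absolute values of its coefficients. The function $q(e^{z/(2n)})^2$ vanishes at every node and is a linear combination of the functions $e^{jz/(2n)}$, $0\le j\le2n$. Hence its integral over $[0,1]$ is at most $C\varepsilon\|q\|_1^2$.

The same integral is at least half the average of $q^2$ over $[1,1+1/(2n)]$. The orthonormal Legendre polynomials of degree at most $n$ for that average have coefficient norms at most $(Cn)^n$. Expanding $q$ in them shows that the average is at least $(Cn)^{-2n}\|q\|_1^2$. □

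**Proof of Proposition 2.** For sums, products, reciprocals and compositions, we concatenate circuits, shrink the disc and increase $L$ by a constant. For $S$, we process a circuit gate by gate, using linearity, $Su=1$, and

$$S(g^2)=(g+g(0))Sg,\qquad S(1/g)=-\frac{Sg}{g\,g(0)},\qquad S\sqrt g=\frac{Sg}{\sqrt g+\sqrt{g(0)}}.$$

By the maximum principle, $\sup|Sg|\le2C\sup|g|$ on the disc. The new circuit is therefore regular for a larger constant, and its length and error grow by constant factors.

For the logarithm, let $m$ be large. Run the AGM iteration $a_{j+1}=(a_j+b_j)/2$, $b_{j+1}=\sqrt{a_jb_j}$ from $a_0=1$ and $b_0=e^{-m}(1+u)$. We use the classical estimate (Borwein and Borwein 1987, Chapter 7)

$$\frac{\arccos 0}{\operatorname{AGM}(1,b)}=\log(4/b)+O(b^2\log(1/b))\qquad(b\downarrow0).$$

For real $|u|\le1/2$, the ratio $q_j=b_j/a_j$ satisfies $q_{j+1}\ge\sqrt{q_j}$ and $1-q_{j+1}\le(1-q_j)^2$. Thus $1-q_j\le e^{-2m}$ at some step $j^*=O(\log m)$ independent of $u$. Put $A_j=a_j(u)/a_j(0)$ and $B_j=b_j(u)/b_j(0)$. Then, on $[-1/2,1/2]$,

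$$\ell(u)\triangleq\frac{\arccos 0}{a_{j^*}(0)}\Big(1-\frac1{A_{j^*}(u)}\Big)=\log(1+u)+O(e^{-m}),$$

and the prefactor is of order $m$.

Now $A_{j+1}$ is a convex combination of $A_j$ and $B_j$, and $B_{j+1}=\sqrt{A_j}\sqrt{B_j}$. Both operations preserve the region $\{\operatorname{Re}w\ge1/2,\ |w|\le3/2\}$, the second because $\cos$ is log-concave on the range of arguments. So all $A_j,B_j$ stay in this region for complex $|u|\le1/2$, and $|\ell|=O(m)$ there. The two-constants theorem on each half-disc gives $|\ell-\log(1+u)|\le Cme^{-cm}$ for $|u|\le1/4$.

Take $m=C2^L$, and multiply by the prefactor through $O(L)$ gates with coefficients in $[1,2]$. Their values are bounded by $|\ell|$, so the circuit is regular. □

**Proof of Proposition 3.** We work on an interval $I\subseteq[-1/4,1/4]$. Given a map $\boldsymbol w:I\to\mathcal K^m$, write $G\preceq G'$ if

$$G'(x,y)-G(x,y)=\boldsymbol s(y)^\top\boldsymbol w(x)\quad\text{for some }\boldsymbol s:I\to(\mathcal K^*)^m .$$

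Suppose that $0\preceq D_{\hat g}$. Then $\hat g$ has size $m+O(1)$ on $I$. Indeed, its epigraph consists of the pairs $(x,r)$ with $x\in I$ for which some $\boldsymbol w\in\mathcal K^m$ and $\theta\ge0$ satisfy

$$r-\hat g(y)-\hat g'(y)(x-y)=\boldsymbol s(y)^\top\boldsymbol w+\theta\qquad\forall y\in I.$$

These equations define an affine subspace. Taking $y=x$ gives $r\ge\hat g(x)$, and taking $\boldsymbol w=\boldsymbol w(x)$ gives the converse.

Inequalities in $\preceq$ can be added, and multiplied by nonnegative functions of $y$, without changing $\boldsymbol w$. For $a,b\ge0$, appending the block $a(x)\gamma(t(x))$ to $\boldsymbol w$ yields $0\preceq a(x)b(y)E(\Delta t)$. Two blocks yield $0\preceq a(x)b(y)(\Delta v)^2$ for bounded $v$, since after shifting $v$ to be positive,

$$(\Delta v)^2=v(x)v(y)\big[E(\Delta\log v)+E(-\Delta\log v)\big]. \tag{6}$$

We include the blocks for $\delta^2$. Call $v$ *$\Lambda$-controlled* if $\pm D_v\preceq\Lambda\delta^2$ and $(\Delta v)^2\preceq\Lambda\delta^2$.

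*Gates.* If the inputs of a regular gate are $\Lambda$-controlled, we claim that its output $v$ is $C\Lambda$-controlled after appending $O(1)$ blocks. For an affine gate, use linearity of $D$ and

$$(\Delta v)^2+(c_1\Delta g_1-c_2\Delta g_2)^2=2c_1^2(\Delta g_1)^2+2c_2^2(\Delta g_2)^2.$$

For $v=H(g_1)$, we have $D_v=H'(g_1(y))D_{g_1}+R$, where $R=D_H(g_1(x),g_1(y))$ and $H'(g_1)$ is bounded. It remains to bound $R$ and $(\Delta v)^2$.

- If $v=g_1^2$, then $R=(\Delta g_1)^2$ and $(\Delta v)^2=(g_1(x)+g_1(y))^2(\Delta g_1)^2\preceq4C^2(\Delta g_1)^2$. Here $4C^2-(g_1(x)+g_1(y))^2$ is the product of the two sums $(C\pm g_1(x))+(C\pm g_1(y))$.
- If $v=1/g_1$, then $R=v(x)v(y)^2(\Delta g_1)^2$ and $(\Delta v)^2=v(x)^2v(y)^2(\Delta g_1)^2$. Both lie between $0$ and $C(\Delta g_1)^2$, because $\bar a\bar b-ab=(\bar a-a)\bar b+a(\bar b-b)$ for upper bounds $\bar a,\bar b$.
- If $v=\sqrt{g_1}$, then $R=-(\Delta v)^2/(2v(y))$ and $v(y)^2(\Delta v)^2\preceq(v(x)+v(y))^2(\Delta v)^2=(\Delta g_1)^2$.

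This proves the claim.

*Input.* Let $u=x$ or $u=e^x-1$, according to the hypothesis. The first is $1$-controlled. For the second, use

$$\delta^2-\tfrac12E(\delta)=\big[(\tfrac14-x)+(\tfrac14+y)\big]E(\delta)+e^xe^{-y}E(-\delta)$$

and the same identity with $x,y$ exchanged. They give $0\preceq E(\pm\delta)\preceq2\delta^2$. Since $D_u=e^yE(\delta)$, identity (6) with $v=e^x$ shows that $u$ is $C$-controlled.

*Output.* Write $g=c_0+c_1x+c_2x^2+u^3h(u)$, where $c_2>0$. The germ $h$ is fast, by three applications of $S$. Let $\hat h$ be a circuit approximating it within $\varepsilon=2^{-2^L}$. On a fixed small interval, $\hat h(u(x))$ is $\Lambda$-controlled with $\Lambda=2^{O(L)}$, using $O(L)$ blocks.

Restrict to $|x|\le\eta$, where $\eta=2^{-CL}\le1/\Lambda$. There $u/\eta$ is bounded and $C\eta^{-2}$-controlled. After a constant number of further gates, $(u/\eta)^3\hat h$ is also $C\eta^{-2}$-controlled. Hence $\pm D_{u^3\hat h}\preceq C\eta\delta^2\preceq c_2\delta^2$ for large $L$. The function

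$$\hat g=c_0+c_1x+(c_2+\varepsilon/2)x^2+u^3\hat h(u)$$

therefore satisfies $0\preceq D_{\hat g}$ and $0\le\hat g-g\le\varepsilon x^2$. □

**Proof of Theorem 1.** Put $\varepsilon=2^{-2^L}$. Constant factors in the error can be absorbed by increasing $L$. We first treat the beta densities proportional to $z^i(1-z)^{m-i}$ on $[0,1]$, $0\le i\le m$. Let $M_i$ be their moment generating functions and $f_i=\log M_i$.

*Small arguments.* By (1), $M_i(x)=A_i(x,e^x)/x^{m+1}$ for a polynomial $A_i$. Therefore

$$M_i(\log(1+u))=\frac{S^{m+1}[A_i(\log(1+u),1+u)]}{[S\log(1+u)]^{m+1}}.$$

This germ equals $1$ at $0$, so it and its logarithm are fast. Since $f_i''(0)>0$, Proposition 3 applies to every $f_i$.

*Doubling.* The functions $z/2$, $1-z/2$, $(1+z)/2$ and $(1-z)/2$ are nonnegative combinations of $z$ and $1-z$. Splitting the integral at $1/2$ thus gives

$$e^{f_i(x)}=\sum_{j=0}^m(c_{ij}+c'_{ij}e^{x/2})e^{f_j(x/2)},\qquad c_{ij},c'_{ij}\ge0.$$

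A weighted log-sum-exp is monotone, commutes with adding a constant, and has size linear in its number of terms (Chen and Sim 2023, Theorem 2). We share the epigraph variables of the $f_j(x/2)$ among all $i$. Each doubling then costs $O(m^2+1)$ cones and keeps the error in $[0,\varepsilon\min\{1,x^2\}]$. After $O(L)$ doublings we cover $[-R,R]$, where $R=2^{CL}$.

*Large arguments.* By (1), $M_i(x)=e^xx^{-q}P(1/x)+O(1)$ as $x\to\infty$, where $q\ge1$ and $P$ is a polynomial with $P(0)>0$. For any $b>0$, it follows that

$$f_i(x)=x-q\log(x+b)+xH(1/x)+O(x^qe^{-x}),\qquad H(s)=s\log\big(P(s)(1+bs)^q\big).$$

The germ $H$ is fast, and $H''(0)>0$ when $b$ is a large constant. Replace $H$ by the function $\hat H$ of Proposition 3, and replace the remainder by $\varepsilon$. The term $x\hat H(1/x)$ is represented by homogenization. This gives an upper approximation of size $O(L)$ on $[R,\infty)$, with error at most $3\varepsilon$. The identity $f_i(x)=x+f_{m-i}(-x)$ handles $(-\infty,-R]$.

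*Gluing.* Let $\Phi(\kappa,\lambda)=-\phi(\kappa,-\lambda)$ be the closed perspective of $f_i$. Homogenize the three representations with a variable $\kappa\ge0$. Their points with $\kappa=0$ are recession directions of the three epigraphs, so they belong to the polyhedral cone $\{0\}\times\operatorname{epi}\Phi(0,\cdot)$. Take the Minkowski sum of the three homogenized sets and this cone.

The sum has size $O(L)$. It is unchanged if its summands are replaced by their closures, and these lie in the pointed closed cone $\operatorname{epi}\Phi$, so the sum is closed. It is therefore the epigraph of a function that lies between $\Phi$ and $\Phi+3\varepsilon\min\{\kappa,\lambda^2/\kappa\}$ and equals $\Phi$ at $\kappa=0$.

*Mixtures.* Subdivide each nonzero polynomial piece at its zeros and rescale each subinterval to $[0,1]$. The density becomes $z^i(1-z)^j$ times a polynomial that is positive on $[0,1]$. By Bernstein's positivity theorem, such a polynomial is a nonnegative combination of products of powers of $z$ and $1-z$. Every distribution in Assumption 1 is thus a finite mixture of atoms and affine images of the beta distributions above. Its function $\Phi$ is the perspective log-sum-exp of those of the components. This last step costs $O(1)$ cones and preserves the error bound up to a constant. □

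**Proof of Proposition 4.** A singleton has $G=0$, so assume $|X|\ge4$. The *width* of a set is the range of $t$ on it.

*Reduction to width one.* Sort $X$ by $t$ into four consecutive blocks, each with at least $|X|/8$ points. Take the wider of the two middle blocks, and let $X_-,X_+$ be its neighbors. Put $T=\min_{X_+}t-\max_{X_-}t$. The chosen block and one of its neighbors have width at most $T$. If $T\le4\log(1/\varepsilon)$, the chosen block has a subset of width at most $1$ with at least $c|X|/\log(1/\varepsilon)$ points.

Otherwise, translate $t$ so that $\max_{X_-}t=0$. For $x,y\in X_-$ and $x',y'\in X_+$, write their $t$-values as $-p,-q,T+p',T+q'$. Then $\min\{p,q'\}\le T$, and

$$E(q-p)E(p'-q')\le e^{q+p'}(1+p)(1+q'),$$

$$E(-T-p-q')E(T+p'+q)\ge\tfrac12(1+\max\{p,q'\})e^{T+p'+q}.$$

Consequently,

$$G(x,y)G(x',y')\le2(1+T)e^{-T}G(x,y')G(x',y)\le\varepsilon^2.$$

So $G\le\varepsilon$ on $X_-$ or on $X_+$, and we are done.

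*Width at most one.* Here $(\Delta t)^2/3\le E(\Delta t)\le(\Delta t)^2$. Let $a,b$ attain their maxima $a^*,b^*$ at $x^*,y^*$. We may assume $a^*b^*>0$. Put $v=\sqrt{a^*b^*}\,(t-t(x^*))$. The bound $G\le1$ at $(x^*,y^*)$, $(x^*,y)$ and $(x,y^*)$ gives

$$|v(y^*)|\le\sqrt3,\qquad \max\{a/a^*,\,b/b^*\}\le C(1+|v|)^{-2}.$$

Thus $G\le\varepsilon$ on the set where $1+|v|\ge C/\sqrt\varepsilon$. Split the remaining points into $O(\log(1/\varepsilon))$ classes according to the dyadic size of $1+|v|$.

On each class, the width $\sigma\le1$ satisfies $\sigma^2\max a\max b\le C$. If $\sigma=0$, then $G=0$ there. Otherwise, put $u=(t-\min t)/\sigma$, so that

$$G(x,y)=a(x)\,b(y)\sigma^2e^{-\sigma u(y)}D_{h_\sigma}(u(x),u(y)).$$

Moving a constant between the factors gives (3). We take the largest of these sets. □

**Proof of Proposition 5.** Let $X$ be a maximal grid in $[\eta,2\eta]$ with spacing $\varepsilon$, and choose subgradients $g'(y)$ for $y\in X$. Difference quotients with step $\sqrt\varepsilon$ give $|g'(y)-f'(y)|\le C\sqrt\varepsilon$. Hence $|D_g-D_f|\le C\sqrt\varepsilon$ and $D_g\le1$ on $X^2$.

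*Factorization.* Let $\mathcal K_i$ be the smallest face of $\mathcal K$ containing the $i$th block of every feasible point of the representation. By averaging, some feasible point has each block in the relative interior of $\mathcal K_i$. Conic duality therefore gives vectors $\boldsymbol s_i(y)$, nonnegative on $\mathcal K_i$, such that

$$r-g(y)-g'(y)(x-y)=\sum_i\boldsymbol s_i(y)^\top\boldsymbol w_i\quad\text{on }\mathcal A.$$

Choose a feasible $\boldsymbol w(x)$ above $(x,g(x))$. Then $D_g=\sum_iG_i$, where $G_i(x,y)=\boldsymbol s_i(y)^\top\boldsymbol w_i(x)\ge0$ and $G_i(x,x)=0$.

Apart from the rays through the points $\gamma(t)$, the cone $\mathcal K$ has five faces. If $\boldsymbol w_i(x)$ and $\boldsymbol w_i(y)$ have the same smallest face, then $\boldsymbol s_i(y)$ vanishes on that face, so $G_i(x,y)=0$. Consider the points where $\boldsymbol w_i=a\gamma(t)$ with $a>0$. Either $\mathcal K_i$ is a single ray and $G_i=0$ on these points, or $\mathcal K_i=\mathcal K$ and complementarity forces $\boldsymbol s_i=b\gamma^*(t)$ with $b\ge0$.

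For each $i$ in turn, keep the largest of these six classes and apply Proposition 4. The resulting set, still called $X$, satisfies $\varepsilon|X|\ge2\eta^2$ by the upper bound on $\eta$. On it, each $G_i$ has the form (3) or is at most $\varepsilon$. In the latter case, set $\alpha_i=\beta_i=u_i=\sigma_i=0$.

*Bounded data.* For $x\in X$, put $Y=e^x$, $r=f(x)$, $Z=M(x)$ and $h_i=h_{\sigma_i}(u_i)$. Let $P(x)$ and $Q(x)$ be the right-hand sides of the last two equations of (4), with starred entries $xf'(x)-f(x)$ and $-f'(x)$. Their entries are bounded by a constant. The product $P(x)^\top Q(y)$ equals $D_f$ minus the terms of the form (3), so

$$|P(x)^\top Q(y)|\le(C+n)\sqrt\varepsilon.$$

As in Rothvoß (2013), choose among the $P(x)$ a basis of their span with maximum volume. Let $U$ have these columns, padded with zeros. Cramer's rule gives $P(x)=U\boldsymbol\xi(x)$ with $\|\boldsymbol\xi(x)\|_\infty\le1$. Construct $V$ and $\boldsymbol\zeta(x)$ from the $Q(x)$ in the same way. We obtain solutions $\boldsymbol p(x)\in[-C_0,C_0]^d$ of (4). Each satisfies condition (a) with tolerance $(C+n)\sqrt\varepsilon$.

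*The base point.* For each $j\ge1$, partition this cube into $2^{jd}$ equal subcubes. Call a subcube sparse if it contains fewer than $2^{-j(d+1)}|X|$ of the points. Fewer than $\sum_j2^{-j}|X|=|X|$ points lie in a sparse subcube. Choose $\boldsymbol p^0$ among the others.

Given $\rho$, take the subcube containing $\boldsymbol p^0$ whose side lies in $(\rho/2,\rho]$. It contains at least $\nu=(\rho/(4C_0))^{d+1}|X|$ points, and one of them has $|x-x^0|\ge\varepsilon(\nu-1)/2$. Finally, all the points lie on the same solutions of (5), whose derivatives of order $N+1$ are bounded by a constant on the relevant intervals. Taylor's theorem completes the verification of (b). □

The proof of Proposition 6 needs two lemmas. The first uses the following case of the Pfaffian multiplicity bound of Gabrielov (1995). Let $F_1,\dots,F_m$ be polynomials of degree at most $D$ in $\boldsymbol z\in\mathbb C^m$ and in $\ell$ exponentials of linear forms. Then the number of isolated solutions of $F_1=\theta$, $F_2=\dots=F_m=0$ that converge to a given point as $\theta\to0$ is at most

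$$\mu(m,\ell,D)=2^{\ell(\ell-1)/2}D^m(mD+1)^\ell .$$

The given point need not be an isolated solution at $\theta=0$.

**Lemma 1.** *Let $\Psi(\tau,\boldsymbol z)\ge0$ be a real function of this type on $\mathbb R^m$, with $D\ge4$. Suppose that $\Psi=O(|\tau|^q)$ along a sequence tending to $0$ with $\tau\ne0$, where $q>\mu(m+1,\ell,D)$. Then $\Psi$ has zeros with $\tau\ne0$ arbitrarily close to $0$.*

*Proof.* We may assume $\tau>0$ along the sequence. Suppose that there are no zeros with $0<\tau\le R$ and $\|\boldsymbol z\|\le R$. Append one coordinate to $\boldsymbol z$, and add $(\|\boldsymbol z\|^2-R^2)^2$ to $\Psi$. The new $\Psi$ is positive for $0<\tau\le R$ and is bounded away from zero on $\|\boldsymbol z\|=2R$. Its minimum over $\|\boldsymbol z\|\le2R$ is $O(\tau^q)$ along the sequence.

By the theorems of Sard and Fubini, there is a vector $\boldsymbol c$ such that $-\boldsymbol c$ is a regular value of $\nabla_{\boldsymbol z}\log\Psi(\tau,\cdot)$ for almost every $\tau\in(0,R)$. Minimize $\Psi e^{\boldsymbol c^\top\boldsymbol z}$ over $\|\boldsymbol z\|\le2R$. Subanalytic curve selection gives an analytic arc of minimizers $(\tau,\boldsymbol z)=(s^b,\boldsymbol z(s))$. Along it, $\Psi\sim c's^{b'}$ with $c'>0$ and $b'/b\ge q$.

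For small $s>0$ the minimizer is interior, so

$$\nabla_{\boldsymbol z}\Psi+\boldsymbol c\,\Psi=0 . \tag{7}$$

By the choice of $\boldsymbol c$, the Jacobian determinant of (7) in $\boldsymbol z$ does not vanish identically on the arc. It is therefore nonzero for all small complex $s\ne0$, and near such a point the solution set of (7) is the complexified arc.

For small $\theta\ne0$, the equation $\Psi=\theta$ has $b'$ distinct roots $s$ near $0$. These give at least $b'/b$ distinct isolated solutions of (7) and $\Psi=\theta$, all converging to the endpoint of the arc. Thus $q\le\mu(m+1,\ell,D)$, a contradiction. □

The second lemma is the argument of Ax (1971), in the form that we need.

**Lemma 2.** *Let $(\mathbb K,{}')$ be a differential field of characteristic zero with constant field $\mathbb k$, and let $x'=1$. Suppose that finitely many pairs satisfy $Y_j'=t_j'Y_j$ with $Y_j\ne0$. Let $\chi:\operatorname{span}_{\mathbb Q}\{t_j\}\to\mathbb Q$ be linear and vanish on constants. Then some $\mathbb k$-linear derivation $\partial$ of $\mathbb K$ satisfies $\partial x=0$ and $\partial Y_j/Y_j-\partial t_j=\chi(t_j)$ for all $j$.*

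*Proof.* Derivations are the linear functionals on the space $\Omega_{\mathbb K/\mathbb k}$ of Kähler differentials. Put $\omega_j=dY_j/Y_j-dt_j$. If $\sum n_jt_j$ is constant for integers $n_j$, so is $\prod Y_j^{n_j}$, and then $\sum n_j\omega_j=0$. We may therefore assume that the $t_j$ are $\mathbb Q$-independent modulo constants. It suffices to show that $dx$ and the $\omega_j$ are $\mathbb K$-independent. The derivation $'$ annihilates every $\omega_j$ but not $dx$, so no relation involves $dx$.

Take a shortest relation $\sum c_j\omega_j=0$, with one coefficient equal to $1$. The Lie derivative $a\,db\mapsto a'\,db+a\,d(b')$ annihilates every $\omega_j$. Hence $\sum c_j'\omega_j=0$, and minimality gives $c_j\in\mathbb k$. Write $c_j=\sum_ln_{jl}e_l$, with integers $n_{jl}$ and $\mathbb Q$-independent $e_l\in\mathbb k$. For $W_l=\prod_jY_j^{n_{jl}}$, we get

$$\sum_le_l\,dW_l/W_l=d\Big(\sum_jc_jt_j\Big).$$

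By Rosenlicht (1976, Proposition 4), an identity of this form with $\mathbb Q$-independent $e_l\in\mathbb k$ forces every $W_l$ to be algebraic over $\mathbb k$. Thus $W_l'=0$, and $\sum_jn_{jl}t_j$ is constant. All $n_{jl}$ then vanish, a contradiction. □

**Proof of Proposition 6.** *An exact arc.* Suppose that $(\eta,0)\in\mathcal S_n$, so that $U^\top V=0$. In (4), replace $Y,Z,h_i$ by the solutions of (5) through $\boldsymbol p^0$, and let $\Psi$ be the sum of the squared residuals. It is a polynomial of bounded degree in $O(n)$ variables and at most $n+2$ exponentials.

Condition (b) supplies points tending to the base point with $|x-x^0|\ge\eta^2(\rho/(4C_0))^{d+1}$ and $\Psi=O(\rho^{2N})$ as $\rho\to0$. Thus $\Psi=O(|x-x^0|^{2N/(d+1)})$ at these points. The threshold in Lemma 1 is $2^{O(n^2)}$, so the lemma applies when $C_1$ is large.

Curve selection now gives an analytic arc of zeros that starts at the base point and on which $x$ is nonconstant. Near a suitable point of this arc, we may use $x=x_1+\tau$ as the parameter. We obtain real power series in $\tau$ that satisfy (4) and

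$$Y'=Y,\qquad Z'=r'Z,\qquad h_i'=v_iu_i'. \tag{8}$$

By choosing the point close to the base point, we ensure that $0<x_1\le3\eta$ and $Y(0)=e^{x_1}+O(x_1^{k+3})$. We also ensure that $Y_i\triangleq1+\sigma_iv_i$ is positive at $\tau=0$.

*Passing to the limit.* Suppose that this happens for a sequence $\eta\to0$. The quantities $Z,Z',Z''$ and $YF_Y$ are fixed polynomials in $(x,Y)$ divided by $x^{k+2}$. Replacing $Y(0)$ by $e^{x_1}$ changes their values at $\tau=0$ by $O(x_1)$. Hence $Z(0)\to1$ and $r''(0)\to f''(0)$. By (2), the series $\Theta=YF_Y/Z$ satisfies $|\Theta(0)|\to\infty$.

Take a nonprincipal ultraproduct, coefficient by coefficient. This gives an ordered field $\mathbb k\supset\mathbb R$, constants $U,V,\boldsymbol\sigma$ over $\mathbb k$ with $U^\top V=0$, and a solution of (4) and (8) in $\mathbb k[[\tau]]$. Now $Y_i(0)>0$, $r''(0)$ is finite, and $\Theta(0)$ is infinite. We work in $\mathbb K=\mathbb k((\tau))$.

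*Two identities.* Let $P=U\boldsymbol\xi$ and $Q=V\boldsymbol\zeta$. Then $Q^\top P''=0$, and $Q^\top\partial P=0$ for every $\mathbb k$-linear derivation $\partial$. When $\partial x=0$, expanding these equations with (8) gives

$$r''=\sum_i\alpha_i^2\beta_i^2Y_i(u_i')^2,\qquad \partial r=\sum_i\alpha_i^2\beta_i^2(\partial h_i-v_i\partial u_i). \tag{9}$$

If $\sigma_i=0$, then $h_i-u_i^2/2$ is constant, so the $i$th term of the second sum vanishes. If $\sigma_i\ne0$, put $t_i=\sigma_iu_i$ and $m_i=\alpha_i^2\beta_i^2Y_i/\sigma_i^2$. Then $Y_i'=t_i'Y_i$, and that term equals $m_i(\partial Y_i/Y_i-\partial t_i)$. The first identity gives

$$0\le m_i(0)\,t_i'(0)^2\le r''(0). \tag{10}$$

*The contradiction.* In the $\mathbb Q$-span of $x$, $r$ and the $t_i$, consider the subspace of elements whose derivative at $0$ is infinitesimal or zero. It contains every constant in the span, and it does not contain $x$. Choose a $\mathbb Q$-valued linear map $\chi$ that vanishes on this subspace and has $\chi(x)=1$.

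Apply Lemma 2 to the pairs $(x,Y)$, $(r,Z)$ and $(t_i,Y_i)$. Since $Z=F(x,Y)$, we have $\partial Z/Z=\Theta$, and (9) becomes

$$\Theta-\chi(r)=\sum_{i:\sigma_i\ne0}m_i\chi(t_i).$$

Evaluate at $\tau=0$. If $\chi(t_i)\ne0$, then $t_i'(0)$ is neither zero nor infinitesimal, so $m_i(0)$ is finite by (10). The right-hand side is therefore finite, while the left-hand side is infinite. □

**Proof of Theorem 2.** We use quantifier elimination in the following form (Basu et al. 2006, Theorem 14.16). Consider a formula with two free variables and three quantifier blocks of sizes $k_1,k_2,k_3$, whose integer polynomials have degrees and coefficient bit lengths at most $D$. It is equivalent to a quantifier-free formula whose degrees and bit lengths are at most $D^{O(k_1k_2k_3)}$.

Definition 3 has blocks of sizes $O(n^2)$, $1$ and $O(n)$, with $D=2^{O(n^2)}$. So $\mathcal S_n$ is described by integer polynomials whose degrees and bit lengths are at most $B=2^{O(n^5)}$.

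By Proposition 6, the set $\{\eta:(\eta,0)\in\mathcal S_n\}$ is empty or has a positive infimum. Such an infimum is a root of a nonzero integer polynomial of bit length at most $B$, so it is at least $2^{-B-1}$. We can therefore choose $\eta=2^{-b}$, with an integer $b=O(B+n\log\log(1/\varepsilon))$, such that

$$(\eta,0)\notin\mathcal S_n,\qquad \eta\le(C\log(1/\varepsilon))^{-2n}.$$

If $\eta<\sqrt\varepsilon$, then $\log(1/\varepsilon)=O(b)$. Otherwise, Proposition 5 shows that the set $\{\theta:(\eta,\theta)\in\mathcal S_n\}$ contains $(C+n)\sqrt\varepsilon$. This set is closed, because the witnesses in Definition 3 range over compact sets and the conditions for each $\rho$ are closed. Its minimum is thus positive. That minimum is a root of a nonzero integer polynomial of bit length $O(Bb)$, so $(C+n)\sqrt\varepsilon\ge2^{-O(Bb)}$.

In both cases,

$$\log(1/\varepsilon)=O\big(B^2+Bn\log\log(1/\varepsilon)\big).$$

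Taking logarithms gives $\log\log(1/\varepsilon)=O(n^5)$. □
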